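# A Short Proof of Asymptotic Normality for Projection-Based Cross-Validated Estimation in the Cox Model

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof that the projection-based cross-validated estimator of Zhang, Huang and Sun (2022) is asymptotically normal under their sparsity rate $d_0\log p=o(\sqrt n)$. The proof uses second moments, a bound on the third derivative of the partial likelihood, and one application of the martingale central limit theorem. It needs no oracle inequality, exponential inequality or convergence of risk-set averages. The original proof relies on selection consistency and on a bounded projection direction, although the theorem lists neither. We state both conditions, and show that the theorem is false if either is omitted.

**Keywords:** Cross-validation; Efron–Stein inequality; High-dimensional nuisance parameters; Martingale; Sample splitting

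## 1 Introduction

Survival studies often require a confidence interval for a few coefficients of a Cox model that has many other covariates. Zhang, Huang and Sun (2022), hereafter ZHS, addressed this with a two-stage projection-based cross-validation (TPCV) estimator. One half of the sample selects variables, the other half supplies a projected score equation, and the halves are then exchanged. Their main result, Theorem 3, says that the studentized average of the two solutions is asymptotically standard normal.

Existing proofs of such results are long. ZHS combined two theorems on the weighted lasso with two lemmas of Huang et al. (2013) and five lemmas of Fang et al. (2017). Yu et al. (2021) and Xia et al. (2023) analysed debiased lasso estimators by showing that risk-set averages converge uniformly to population limits. Fan et al. (2026) took the same route for a cross-fitted orthogonal score. Vazquez and Nan (2023) studied a related split-sample estimator in generalized linear models, assuming also that $d_0^{3/2}\log d_0=o(\sqrt n)$. We know of no second proof for the TPCV estimator itself.

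Our proof differs in three ways. First, we compare the Hessian with its own expectation. Removing one subject changes the risk-set scatter matrix by an explicit rank-one term, so the Efron–Stein inequality bounds the fluctuation directly. Second, we use only that the gradient at the lasso estimate is small. One third-derivative inequality then gives both the rate of that estimate and every remainder bound. Third, we treat the two half-sample scores as one martingale, so independence of the two estimators need not be argued.

The statement needs one correction. **With only the conditions printed in it, Theorem 3 of ZHS is false.** We prove it for the same estimator, with the same conclusion and sparsity rate, after stating the conditions that its proof uses implicitly. Section 3.2 traces these conditions to that proof, and Section 4 shows that they cannot be dropped.

Several ingredients are known. Control of the third derivative by the second appears in Hjort and Pollard (1993), Bach (2010), Huang et al. (2013) and Ostrovskii and Bach (2021). Kuchibhotla (2018) used fixed-point arguments for smooth estimating equations, including Cox's. The expansion along a bounded direction follows van de Geer et al. (2014), and adding the expansions of the folds is standard in cross-fitting (Chernozhukov et al., 2018). We prove what we need of these. Beyond textbook calculus and martingale theory, we quote only the Efron–Stein inequality and Rebolledo's theorem.

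Section 2 recalls the model and the estimator, Section 3 states the results, and Section 4 presents the counterexamples. Section 5 contains closing comments, and the Appendix contains the proofs.

## 2 Model and method

### 2.1 Model

Let $N_1,\dots,N_n$ be counting processes on $[0,\tau]$ with no common jumps and with compensators
$$d\Lambda_i(t)=Y_i(t)\exp\{\theta_0^TV_i(t)\}\,d\Lambda_0(t),\qquad \Lambda_0(t)=\int_0^t\lambda_0(u)\,du .\tag{2.1}$$
Here $Y_i\in\{0,1\}$ and $V_i=(X_i^T,Z_i^T)^T\in\mathbb R^p$ are predictable, and $\theta_0=(\beta_0^T,\eta_0^T)^T$. The dimension $d$ of $\beta_0$ is fixed, while $p$, $\theta_0$ and the law of the data may depend on $n$. As in the last step of the proof of ZHS, let $S_0=\{1,\dots,d\}\cup\{j:\theta_{0j}\ne0\}$. Put $d_0=|S_0|$.

As in that proof, the subjects are independent and identically distributed. For failure times $N_i(\tau)\le1$; we also allow recurrent events with $EN_1(\tau)^2=O(1)$. The processes $M_i=N_i-\Lambda_i$ are orthogonal martingales with $\langle M_i\rangle=\Lambda_i$, so
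$$E\Lambda_1(\tau)^2\le 2EN_1(\tau)^2+2EN_1(\tau)=O(1).\tag{2.2}$$
For a set $I$ of subjects and a set $S$ of variables, the negative log-partial likelihood is
$$\ell(\theta;I,S)=\frac1{|I|}\sum_{i\in I}\int_0^\tau\Big[\log\sum_{j\in I}Y_j\exp(\theta_S^TV_{jS})-\theta_S^TV_{iS}\Big]dN_i .$$
Dots denote derivatives in $\theta_S$, and $x^{\otimes2}=xx^T$. Positive constants $C,c$ do not depend on $n$ and may change between occurrences.

### 2.2 Projection-based cross-validation method

Divide the subjects, independently of the data, into halves $I_1,I_2$ of sizes $m=\lfloor n/2\rfloor$ and $n-m$. We condition on this split.

**Stage 1.** Minimize $\ell(\theta;I_1,\{1,\dots,p\})+\lambda\sum_{j>d}w_j|\theta_j|$, where the weights $w_j\ge0$ may be random. Let $S_1$ consist of $1,\dots,d$ and the indices of the nonzero estimates.

**Stage 2.** Let $\tilde\theta=(\tilde\beta,\tilde\eta)$ minimize $\ell(\theta;I_2,\{1,\dots,p\})+\lambda\sum_{j=1}^pw_j|\theta_j|$. Partition $\tilde H=\ddot\ell(\tilde\theta;I_2,S_1)$ according to $(\beta,\eta)$, and set
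$$\tilde h=\tilde H_{22}^{-1}\tilde H_{21},\qquad \hat\Sigma_1=(\tilde H_{11}-\tilde H_{12}\tilde h)^{-1}.$$
The estimator $\hat\beta_1$ solves
$$U(\beta):=\dot\ell_\beta(\beta,\tilde\eta;I_2,S_1)-\tilde h^T\dot\ell_\eta(\beta,\tilde\eta;I_2,S_1)=0.\tag{2.3}$$

Exchanging the halves gives $S_2$, $\hat\beta_2$ and $\hat\Sigma_2$. Finally,
$$\hat\beta=(\hat\beta_1+\hat\beta_2)/2,\qquad \hat\Sigma=(\hat\Sigma_1+\hat\Sigma_2)/2.$$

ZHS solve (2.3) by Newton–Raphson iteration from $\tilde\beta$. We show that, with probability tending to one, (2.3) has exactly one root in a fixed ball around $\beta_0$, and that the iteration converges to it.

## 3 Theoretical results

### 3.1 Moment inequalities and the initial estimator

The conditions listed by ZHS are as follows.

**(C.1)** $\Lambda_0(\tau)<\infty$.

**(C.2)** $|V_{ij}(t)|\le C$ for all $i,j,t$.

**(C.3)** With probability tending to one, the full-sample Hessian satisfies $b^T\ddot\ell(\theta_0)b\ge c\|b_{S_0}\|_1^2/d_0$ on the cone $\sum_{j\notin S_0}w_j|b_j|\le\xi\|b_{S_0}\|_1$, where $\xi>0$.

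Condition (C.3) bounds the compatibility factor away from zero. We use it only for vectors supported on $S_0$. In Theorems 1–3 and their proofs we omit the coordinates outside $S_0$, so that $\theta,V_i\in\mathbb R^{d_0}$. With $0/0=0$, put
$$r_i=Y_ie^{\theta_0^TV_i},\quad R_I=\sum_{i\in I}r_i,\quad \bar V_I=\frac1{R_I}\sum_{i\in I}r_iV_i,\quad Q_I=\sum_{i\in I}r_i(V_i-\bar V_I)^{\otimes2}.$$
The gradient and Hessian of $\ell(\cdot;I,S_0)$ at $\theta_0$, and the compensator of the Hessian, are
$$g_I=-\frac1{|I|}\sum_{i\in I}\int_0^\tau(V_i-\bar V_I)\,dM_i,\quad H_I=\frac1{|I|}\sum_{i\in I}\int_0^\tau\frac{Q_I}{R_I}\,dN_i,\quad G_I=\frac1{|I|}\int_0^\tau Q_I\,d\Lambda_0 .$$
Our reference matrix is the expected information of a half sample,
$$\Gamma=EG_{I_1}=EH_{I_1}=mE\,g_{I_1}^{\otimes2}.$$
Let $\|\cdot\|$ be the Euclidean or Frobenius norm. For a vector or matrix $B$ with $d_0$ rows, define
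$$\|B\|_\Gamma=\|\Gamma^{1/2}B\|,\qquad \|B\|_*=\|\Gamma^{-1/2}B\|,\qquad \rho(B)=\sup_x\|B^Tx\|,$$
where $x$ ranges over all possible values of the differences $V_i(t)-V_j(t)$. The seminorm $\rho$ is nonrandom, and $\|B^T(V_i-v)\|\le\rho(B)$ for every weighted average $v$ of the $V_j$.

**Theorem 1.** *Under (C.1)–(C.3), the following hold for large $n$.*

*(i) $\Gamma$ is invertible and $\|x\|_*\le C\sqrt{d_0}\|x\|_\infty$ for all $x$. Hence $\rho(\Gamma^{-1/2})\le C\sqrt{d_0}$ and $\rho(B)\le C\sqrt{d_0}\|B\|_\Gamma$.*

*(ii) For either half $I$ and all nonrandom matrices $B,D$,*
$$E\|B^Tg_I\|^2\le C\rho(B)^2/n,\tag{3.1}$$
$$E\|B^T(G_I-\Gamma)D\|^2+E\|B^T(H_I-\Gamma)D\|^2\le C\rho(B)^2\rho(D)^2/n.\tag{3.2}$$

The next result takes the place of the oracle inequality.

**Theorem 2.** *Assume (C.1)–(C.3), $\lambda\ge cn^{-1/2}$ and $\lambda d_0\to0$. Let $L=\ell(\cdot;I,S_0)$ for either half $I$, and let $\mathcal N=\{\theta:\rho(\theta-\theta_0)\le1\}$.*

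*(i) With probability tending to one, for all $\theta,\theta'\in\mathcal N$ and all $d_0\times d$ matrices $B$,*
$$\ddot L(\theta)\succeq\Gamma/6,\qquad \|\{\ddot L(\theta)-\ddot L(\theta')\}B\|_*\le C\rho(B)\|\theta-\theta'\|_\Gamma .\tag{3.3}$$

*(ii) Any estimator with $\|\dot L(\tilde\theta)\|_\infty=O_P(\lambda)$ satisfies $\|\tilde\theta-\theta_0\|_\Gamma=O_P(\lambda\sqrt{d_0})$.*

### 3.2 Asymptotic normality

Let $\mathbf I_d$ be the identity matrix, $J=(\mathbf I_d,0)^T\in\mathbb R^{d_0\times d}$ and $A=\Gamma^{-1}J$. Block inversion gives
$$A^TV_i=\Gamma_{\beta|\eta}^{-1}(X_i-h_0^TZ_i),\qquad h_0=\Gamma_{22}^{-1}\Gamma_{21},\qquad \Gamma_{\beta|\eta}=\Gamma_{11}-\Gamma_{12}h_0 .$$
This $h_0$ is the projection coefficient in the first line of display (2.11) of ZHS. The two implicit conditions are the following.

**(C.4)** With probability tending to one, $S_1=S_2=S_0$ and the Stage 2 fits vanish outside $S_0$. Also $\max_{j\in S_0}w_j=O_P(1)$.

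**(C.5)** $\|A^TV_i(t)\|\le C$ for all $i,t$.

Condition (C.4) is the selection part of the oracle property of the weighted lasso, which ZHS invoke in Step 3 of their proof. Bounded weights on $S_0$ are what turns their Theorem 2 into the rate $O_P(\lambda d_0)$. Their Introduction specifies that the initial estimator leaves $\beta$ unpenalized. The two fits on each half then coincide, and the clause on Stage 2 is redundant. That clause is included to allow a penalty on $\beta$ as well.

Condition (C.5) is automatic for bounded $d_0$, since $\|A^TV_i\|\le\|J\|_*\|V_i\|_*\le Cd_0$. In general it holds when $h_0^TZ_i$ and $\Gamma_{\beta|\eta}^{-1}$ are bounded. Such bounds, together with a bounded linear predictor $\theta_0^TV_i$, are assumed by Fang et al. (2017; Assumptions 4.1–4.3 of the arXiv version), whose lemmas ZHS apply to the selected model. We do not need the bound on the linear predictor.

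**Remark 1.** Those assumptions refer to the population information $\Sigma^*$, which ZHS identify with $\Gamma$ in their (2.11). The distinction is harmless. If $\theta_0^TV_i$ and $\Lambda_0(\tau)$ are bounded, then under (C.2), (C.3) and $d_0=o(\sqrt n)$, Condition (C.5) for $\Sigma^*$ implies (C.5) for $\Gamma$.

**Theorem 3.** *Assume (C.1)–(C.5), $\lambda\asymp\sqrt{n^{-1}\log p}$ and $n^{-1/2}d_0\log p\to0$. Then*
$$\hat\beta-\beta_0=-\tfrac12A^T(g_{I_1}+g_{I_2})+O_P(n^{-1}d_0\log p),\tag{3.4}$$
*and*
$$\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\xrightarrow{\mathcal D}N(0,\mathbf I_d).$$

## 4 Counterexamples

Take $d=1$, $\beta_0=0$, $\tau=2$, $\lambda_0\equiv1$ and $Y_i\equiv1$. Given the covariates, let $N_i$ be a Poisson process, as (2.1) permits. Put
$$s=\lfloor(n/\log n)^{1/3}\rfloor,\qquad p=d_0=s+2,\qquad \lambda=\sqrt{n^{-1}\log p}.$$
Each subject has a label drawn uniformly from $\{0,1,2\}$ and, independently, a vector $W_i$ of $s$ independent uniform signs. There are two blocks of covariates.

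- On $[0,\varepsilon]$, $X_i$ and $Z_{i1}$ are the indicators of labels 1 and 2. Afterwards they vanish. Their coefficients are $0$ and $\alpha$, and their weights are $0$ and $1$.
- The other $s$ covariates equal $W_i$ on $(1,2]$ and vanish before. Each has coefficient $1/s$ and weight $(\log p)^{-1/2}$.

Identically zero covariates with weight one may be appended to make $p$ any higher power of $n$.

**Theorem 4.** *Consider the cases*

*(a) $\varepsilon=1$ and $\alpha=n^{-1/2}(\log n)^{1/4}$;*

*(b) $\varepsilon=1/s$ and $\alpha=1$.*

*Both satisfy (C.1)–(C.3) and the rate conditions of Theorem 3. Case (a) satisfies (C.5), and case (b) satisfies (C.4). In both, $\sqrt n\,\hat\Sigma^{-1/2}(\hat\beta-\beta_0)\to-\infty$ in probability.*

Case (a) is the familiar bias from omitting a weak confounder (Leeb and Pötscher, 2005; Belloni et al., 2014). In case (b) the selected model is correct, but the square of the lasso bias exceeds the standard error.

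## 5 Concluding remarks

The main saving comes from centering at the finite-sample information $\Gamma$. The single bound (3.2) then controls the Hessian, the projection direction and the predictable variation of the score.

The Stage 2 lasso enters only through the rate $\|\tilde\theta_{S_0}-\theta_{0,S_0}\|_\Gamma=O_P(\lambda\sqrt{d_0})$. Theorem 3 therefore holds for any consistent selector and any initial estimator with that rate, whatever the support of the latter.

## 6 Appendix

We use two classical results.

*Efron–Stein inequality* (Boucheron et al., 2013, Theorem 3.1). Let $f$ and $f_i$ be square-integrable functions of independent observations, with $f_i$ not depending on the $i$th. Then $\operatorname{Var}f\le\sum_iE(f-f_i)^2$. Summing over entries extends this to matrices.

*Rebolledo's theorem* (Andersen et al., 1993, Theorem II.5.1). Let $\mathcal M_n$ be square-integrable $\mathbb R^d$-valued martingales starting at zero, with jumps bounded by constants tending to zero. If $\langle\mathcal M_n\rangle(\tau)\to\mathbf I_d$ in probability, then $\mathcal M_n(\tau)\to N(0,\mathbf I_d)$ in distribution.

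**Proof of Theorem 1.** (i) Write $\Gamma_k=EG_I=EH_I$ for $|I|=k$. The identity $Q_I=R_I^{-1}\sum_{i<j}r_ir_j(V_i-V_j)^{\otimes2}$ gives
$$\frac{\Gamma_k}{k-1}=\frac12E\int_0^\tau\frac{r_1r_2(V_1-V_2)^{\otimes2}}{r_1+\dots+r_k}\,d\Lambda_0,$$
which is nonincreasing in $k$. Hence $\Gamma=\Gamma_m\succeq\Gamma_n/3$ for large $n$. The Hessian is always positive semidefinite, so taking expectations in (C.3) yields $\|b\|_1\le C\sqrt{d_0}\|b\|_\Gamma$. The bound on $\|x\|_*$ is the dual inequality. The bounds on $\rho$ follow from (C.2) and $\|B^Tx\|\le\|B\|_\Gamma\|x\|_*$.

(ii) The martingale isometry and (2.2) give (3.1). Put $K=\rho(B)\rho(D)$. We have
$$H_I-G_I=\frac1{|I|}\sum_{i\in I}\int_0^\tau\frac{Q_I}{R_I}\,dM_i,\qquad \Big\|B^T\frac{Q_I}{R_I}D\Big\|\le K,$$
so the isometry also gives $E\|B^T(H_I-G_I)D\|^2\le CK^2/n$.

The updating formula for a weighted sum of squares is
$$Q_I-Q_{I\setminus i}=r_i\,\frac{R_{I\setminus i}}{R_I}\,(V_i-\bar V_{I\setminus i})^{\otimes2}.$$
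Thus removing subject $i$ changes $\int_0^\tau B^TQ_ID\,d\Lambda_0$ by at most $K\Lambda_i(\tau)$ in norm. By the Efron–Stein inequality and (2.2),
$$E\|B^T(G_I-EG_I)D\|^2\le K^2E\Lambda_1(\tau)^2/|I|\le CK^2/n .$$
This proves (3.2) when $|I|=m$. When $|I|=m+1$, the removal bound gives $\|B^T\{(m+1)\Gamma_{m+1}-m\Gamma\}D\|\le CK$. Since also $\|B^T\Gamma D\|\le CK$, replacing $EG_I$ by $\Gamma$ costs at most $CK/n$ in norm. $\square$

**Proof of Theorem 2.** (i) Give $V_j$, $j\in I$, probability proportional to $Y_je^{\theta^TV_j}$. The second and third derivatives of $L$ are the second and third central moments of this distribution, integrated against $|I|^{-1}\sum_{i\in I}dN_i$. Bound one factor of the third moment by its supremum and apply the Cauchy–Schwarz inequality to the other two:
$$|\dddot L(\theta)[a,b,b']|\le\rho(a)\,\{b^T\ddot L(\theta)b\}^{1/2}\{b'^T\ddot L(\theta)b'\}^{1/2}.\tag{6.1}$$
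For $\theta\in\mathcal N$, the function $f(u)=b^T\ddot L\{\theta_0+u(\theta-\theta_0)\}b$ therefore satisfies $|f'|\le f$. Hence $e^{-1}H_I\preceq\ddot L(\theta)\preceq eH_I$.

By (3.2) with $B=D=\Gamma^{-1/2}$,
$$\|\Gamma^{-1/2}(H_I-\Gamma)\Gamma^{-1/2}\|=O_P(d_0/\sqrt n)=o_P(1).$$
So with probability tending to one, $\Gamma/6\preceq\ddot L\preceq6\Gamma$ throughout the convex set $\mathcal N$. Integrating (6.1) from $\theta'$ to $\theta$ now gives
$$|b^T\{\ddot L(\theta)-\ddot L(\theta')\}a|\le6\rho(a)\|b\|_\Gamma\|\theta-\theta'\|_\Gamma .$$
Let $a$ run over the $d$ columns of $B$ and maximize over $\|b\|_\Gamma=1$ to obtain (3.3).

(ii) Let $\delta=\tilde\theta-\theta_0$ and $u=\min\{1,1/\rho(\delta)\}$, so that $\theta_0+u\delta\in\mathcal N$. By (3.3) and the convexity of $L$,
$$\frac u6\|\delta\|_\Gamma^2\le\delta^T\{\dot L(\theta_0+u\delta)-g_I\}\le\delta^T\{\dot L(\tilde\theta)-g_I\}\le\|\delta\|_\Gamma\{\|\dot L(\tilde\theta)\|_*+\|g_I\|_*\}.$$
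The last factor is $O_P(\lambda\sqrt{d_0})$ by Theorem 1(i) and (3.1). Thus $u\|\delta\|_\Gamma=O_P(\lambda\sqrt{d_0})$, and
$$\min\{\rho(\delta),1\}=u\rho(\delta)=O_P(\lambda d_0)=o_P(1).$$
Hence $u=1$ with probability tending to one. $\square$

**Proof of Theorem 3.** Put $a_n=\lambda\sqrt{d_0}$. The rate conditions give
$$\sqrt{d_0/n}=O(a_n),\qquad \sqrt{d_0}\,a_n\to0,\qquad a_n^2=o(n^{-1/2}).$$
By Theorem 1(i), any $B$ with $\|B\|_\Gamma=O_P(a_n)$ has $\rho(B)=o_P(1)$.

Conditions (C.2) and (C.5) bound $\rho(J)$ and $\rho(A)$. For nonrandom $B$ we have $\|B\|_\Gamma^2=mE\|B^Tg_{I_1}\|^2\le C\rho(B)^2$, so $\|J\|_\Gamma$ and $\|A\|_\Gamma$ are bounded too. As $J^T=A^T\Gamma$,
$$\|J^TB\|\le C\|B\|_\Gamma\quad\text{for every }B.\tag{6.2}$$
We work on the events in (C.4) and Theorem 2(i), and discard further events of vanishing probability without comment. In Steps 1 and 2, $I=I_2$ and $L=\ell(\cdot;I,S_0)$.

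*Step 1: the projection direction.* The Karush–Kuhn–Tucker conditions give $\|\dot L(\tilde\theta)\|_\infty\le\lambda\max_{j\in S_0}w_j$. Hence $\|\tilde\theta-\theta_0\|_\Gamma=O_P(a_n)$ by Theorem 2. In particular $\tilde\theta\in\mathcal N$, and $\tilde\beta-\beta_0=O_P(a_n)$ by (6.2).

Let $\tilde A=\tilde H^{-1}J$, where $\tilde H=\ddot L(\tilde\theta)\succeq\Gamma/6$. Then
$$\tilde H(\tilde A-A)=(\Gamma-H_I)A+(H_I-\tilde H)A .$$
In the norm $\|\cdot\|_*$, the first term is $O_P(\sqrt{d_0/n})$ by (3.2) with $B=\Gamma^{-1/2}$ and $D=A$. The second is $O_P(a_n)$ by (3.3). Therefore
$$\|\tilde A-A\|_\Gamma=O_P(a_n),\qquad \rho(\tilde A)\le\rho(A)+o_P(1)\le C.\tag{6.3}$$

*Step 2: the root.* Block inversion gives $\hat\Sigma_1=J^T\tilde A$ and
$$F(\beta):=\hat\Sigma_1U(\beta)=\tilde A^T\dot L(\beta,\tilde\eta).$$
Put $b=(0,\tilde\eta-\eta_0)=\tilde\theta-\theta_0-J(\tilde\beta-\beta_0)$, so that $\|b\|_\Gamma=O_P(a_n)$. The projection removes the linear effect of $b$ exactly, because $\tilde A^T\tilde Hb=J^Tb=0$. By (3.1), (3.3) and (6.3),
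$$F(\beta_0)-A^Tg_I=(\tilde A-A)^Tg_I+\int_0^1\tilde A^T\{\ddot L(\theta_0+ub)-\tilde H\}b\,du=O_P(a_n^2).\tag{6.4}$$
With (3.1), this also shows that $F(\beta_0)=O_P(n^{-1/2})$.

The derivative $\dot F(\beta)=\tilde A^T\ddot L(\beta,\tilde\eta)J$ equals $\mathbf I_d$ at $\tilde\beta$. By (3.3) and (6.3), it is $C$-Lipschitz on $\{\beta:(\beta,\tilde\eta)\in\mathcal N\}$, which contains a fixed ball around $\beta_0$. On a small enough fixed closed ball we thus have $\|\dot F-\mathbf I_d\|\le1/2$. Since $F(\beta_0)=o_P(1)$, the map $\beta\mapsto\beta-F(\beta)$ is a contraction of that ball into itself. So $F$ has a unique root $\hat\beta_1$ there, and
$$\|\hat\beta_1-\beta_0\|\le2\|F(\beta_0)\|=O_P(n^{-1/2}).$$
Newton steps for $U$ and $F$ coincide, and in this ball they take an error $x$ to an error at most $Cx^2$. The iteration from $\tilde\beta$ therefore converges to $\hat\beta_1$.

Between $\beta_0$ and $\hat\beta_1$ we have $\dot F=\mathbf I_d+O_P(a_n)$ uniformly. With (6.4), this gives
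$$\hat\beta_1-\beta_0=-F(\beta_0)+O_P(a_nn^{-1/2})=-A^Tg_{I_2}+O_P(a_n^2).$$
Averaging with the same expansion for $\hat\beta_2$ proves (3.4).

*Step 3: the limit.* Let $\Omega=A^T\Gamma A=J^TA=\Gamma_{\beta|\eta}^{-1}$. Its eigenvalues lie in $[c,C]$, because $\|A\|_\Gamma\le C$ and $\Omega^{-1}\preceq J^T\Gamma J$. By (6.2) and (6.3), $\hat\Sigma-\Omega=o_P(1)$.

By (3.4), $\sqrt n\,\Omega^{-1/2}(\hat\beta-\beta_0)=\mathcal M_n(\tau)+o_P(1)$, where
$$\mathcal M_n(t)=\sum_{k=1}^2\frac{\sqrt n}{2|I_k|}\sum_{i\in I_k}\int_0^t\Omega^{-1/2}A^T(V_i-\bar V_{I_k})\,dM_i .$$
The jumps of this martingale are at most $C/\sqrt n$. By (3.2) with $B=D=A$,
$$\langle\mathcal M_n\rangle(\tau)=\sum_{k=1}^2\frac n{4|I_k|}\,\Omega^{-1/2}A^TG_{I_k}A\,\Omega^{-1/2}=\mathbf I_d+o_P(1).$$
The result follows from the theorems of Rebolledo and Slutsky. $\square$

The remaining proofs concern only the role of the conditions.

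**Proof of Remark 1.** With $\mu=E(r_1V_1)/Er_1$, the population information is $\Sigma^*=E\int_0^\tau(V_1-\mu)^{\otimes2}d\Lambda_1$. Hence
$$\Sigma^*-\Gamma=\frac1m\int_0^\tau E\Big[R_{I_1}^{-1}\Big\{\sum_{i\in I_1}r_i(V_i-\mu)\Big\}^{\otimes2}\Big]d\Lambda_0\succeq0 .$$
Fix $t$ and condition on the risk set, of size $k$ say. Then $R_{I_1}\ge ck$, and the $k$ summands at risk are independent, centered and bounded by $C\sqrt{d_0}$ in $\|\cdot\|_*$. So $\Gamma^{-1/2}(\Sigma^*-\Gamma)\Gamma^{-1/2}$ has trace at most $Cd_0/n$.

For $A^*=\Sigma^{*-1}J$ we have $A-A^*=\Gamma^{-1}(\Sigma^*-\Gamma)A^*$ and $\|A^*\|_\Gamma\le C\rho(A^*)\le C$. Thus $\|(A-A^*)^TV_i\|\le Cd_0^{3/2}/n\to0$. $\square$

**Proof of Theorem 4.** The intensities are at most $e$, so the moment assumption holds. Conditions (C.1), (C.2) and the rate conditions are immediate. The two blocks act at disjoint times, so the penalized objective separates and all Hessians are block diagonal. In particular, $\hat\beta_k$ and $\hat\Sigma_k$ depend only on the first block.

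*The first block.* Let $I$ be a half or the whole sample. Let $f_j$ be the proportion of its subjects with label $j$, let $\nu|I|$ be the number of its events in $[0,\varepsilon]$, and let $q_j$ be the proportion of those events with label $j$. By Chebyshev's inequality,
$$f_j=\tfrac13+O_P(n^{-1/2}),\quad \frac\nu\varepsilon=\frac{2+e^\alpha}3+o_P(1),\quad (q_0,q_1,q_2)=\frac{(1,1,e^\alpha)}{2+e^\alpha}+O_P\{(n\varepsilon)^{-1/2}\}.$$
Up to a constant, this block contributes to $\ell$ the term
$$\nu\{\log(f_0+f_1e^\beta+f_2e^{\eta_1})-q_1\beta-q_2\eta_1\}.$$
Let $\pi$ be the probability vector proportional to $(f_0,f_1e^\beta,f_2e^{\eta_1})$. The gradient is $\nu(\pi_1-q_1,\pi_2-q_2)$, and the Hessian is $\nu$ times the covariance matrix of the two indicators under $\pi$. The term is therefore strictly convex, and at bounded parameter values its Hessian has eigenvalues of exact order $\varepsilon$.

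*The second block.* The sample covariance of the $W_i$ differs from the identity by $O_P(s/\sqrt n)$ in Frobenius norm. The true relative risks lie in $[e^{-1},e]$, and the number of events in $(1,2]$ is of order $n$. So with probability tending to one, this block of the Hessian at $\theta_0$ is at least $c\mathbf I_s$. Then, for every $b$,
$$b^T\ddot\ell(\theta_0)b\ge c\Big\{\frac{b_1^2+b_2^2}s+\sum_{j=3}^{s+2}b_j^2\Big\}\ge\frac{c\|b_{S_0}\|_1^2}{3s},$$
which proves (C.3).

The penalty on each coefficient of this block is $n^{-1/2}$. Apply Theorem 2 to this block alone, with $n^{-1/2}$ in place of $\lambda$. Its Euclidean estimation error is $O_P(\sqrt{s/n})=o_P(1/s)$, so all $s$ variables are selected with probability tending to one.

*Case (a).* The first block of $\Gamma$ is at least $c\mathbf I_2$, so (C.5) holds. At the point with $\eta_1=0$ and $\pi_1=q_1$, the derivative in $\eta_1$ is $O_P(\alpha)=o_P(\lambda)$. With probability tending to one this point is the lasso solution on each half, and $Z_{i1}$ is dropped. Then
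$$\hat\beta_k=\log\frac{q_1(f_0+f_2)}{(1-q_1)f_1}=\log\frac2{1+e^\alpha}+O_P(n^{-1/2})=-\frac\alpha2\{1+o_P(1)\}.$$
Since $\hat\Sigma$ is of order one and $\sqrt n\,\alpha\to\infty$, the statistic tends to $-\infty$.

*Case (b).* Put $\gamma=\lambda/\nu$, which is of exact order $\lambda s\to0$. The point with $\tilde\pi=(q_0+\gamma,q_1,q_2-\gamma)$ has $\tilde\eta_1\to1$ in probability and satisfies the Karush–Kuhn–Tucker conditions. It is thus the lasso solution, and (C.4) holds. Equation (2.3) becomes
$$\pi_1-q_1+\frac{q_1}{1-\tilde\pi_2}(\pi_2-q_2)=0,\qquad\text{where }\ \pi_2=\frac{(1-\pi_1)\tilde\pi_2}{1-q_1}.$$
This is linear in $\pi_1$, with unique solution $\pi_1=q_1+\gamma q_1(1-q_1)/\tilde\pi_0$. For fixed $\tilde\eta_1$ the odds $\pi_1/(1-\pi_1)$ are proportional to $e^\beta$, and $e^{\tilde\beta}=f_0q_1/(f_1\tilde\pi_0)$. Substitution gives
$$e^{\hat\beta_k}=\frac{f_0q_1}{f_1q_0}\Big\{1-\frac{\gamma^2(1-q_1)}{\tilde\pi_0(\tilde\pi_0-\gamma q_1)}\Big\}.$$
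Hence $\hat\beta_k\le O_P(\sqrt{s/n})-c\lambda^2s^2$. Since $\hat\Sigma$ is of exact order $s$, the statistic is at most
$$O_P(1)-c\,n^{-1/2}s^{3/2}\log p .$$
This tends to $-\infty$, because $n^{-1/2}s^{3/2}\log p\asymp\sqrt{\log n}$. $\square$
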